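# Acceleration and Bayes: A Gap of One Bit per Fitted Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent from a Gaussian initialization outputs a distribution over parameters. Hu and Huang compared this distribution with the Bayesian posterior, analyzing wide networks trained with infinitesimal steps. We ask how much of the gap is caused by the step size, and answer this for least squares. With about $\sqrt\lambda/2$ randomly rescaled Chebyshev steps, gradient descent without gradient noise attains the PAC-Bayesian bound of the posterior at inverse temperature $\lambda$ up to an absolute constant, on every training set. If steps are capped at $\bar\eta$, the best factor is $\Theta(\sqrt{B/\log B})$ with $B=\lambda/\bar\eta$. For a well-specified model at low noise, the Chebyshev output is within one bit per fitted parameter of the posterior in KL divergence. This constant is optimal: no predetermined schedule of any length improves it, even with Polyak or Nesterov momentum. The lower bound follows from an oscillation inequality for real-rooted polynomials, and it extends to infinitely wide networks with all layers trained.

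## 1 Introduction

A model trained from a random initialization is a random predictor, even when the optimizer injects no noise. Bayesian learning also produces a random predictor. PAC-Bayesian theory [2] scores the two on a common scale. The posterior has the best score, and any other distribution falls short by its KL divergence from the posterior.

Hu and Huang [1] expressed this shortfall through the energy change and entropy loss of the training map. They computed both for gradient flow on infinitely wide networks and proposed importance weights to correct the difference. Under the squared loss, the entropy that gradient flow loses grows linearly with training time. Linear growth also appears in the bounds of Clerico et al. [3], whose step sizes stay below the inverse smoothness constant. The entropy lost by the posterior grows only logarithmically with the inverse temperature.

Short steps contract every curved direction. A long step can expand a direction and so return entropy to the ensemble. This suggests our first question: **Q1 –** *Can step sizes alone bring the PAC-Bayesian bound of optimization down to that of Bayesian learning?*

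Long steps are often avoided in practice, so we also ask: **Q2 –** *How does the best bound depend on the largest step allowed?*

Finally, one scalar schedule must serve all curvatures at once, and some mismatch may be unavoidable: **Q3 –** *Exactly how close can an optimizer come to the posterior?*

We answer these questions for the squared loss and models that are linear in their trained parameters. Our contributions are as follows.

1) A data-independent schedule of at most $(\sqrt\lambda+1)/2$ steps attains the Bayesian bound within a factor of $14$. The number of steps is optimal up to a constant.

2) We determine the optimal factor under every cap on the step size. For gradient flow and the short steps of [3], it is at least of order $\sqrt{\lambda/\log\lambda}$, so a sharper analysis of those algorithms cannot match our bound.

3) The smallest achievable KL divergence from the posterior tends to $\log 2$ per fitted parameter at low noise. It is attained, up to a small rescaling, by the classical schedule that minimizes the worst-case training loss.

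4) The lower bound of $\log 2$ per training example also holds for fully trained, infinitely wide networks.

## 2 Background

This section fixes the setting. Further related work is in Appendix A.

**Problem Setup** The training set is $\{(s_a,z_a)\}_{a=1}^m$. The vector of model outputs is $Y(\theta)\in\mathbb R^m$, and the training loss is $\mathcal L(\theta)=\|Y(\theta)-z\|^2/(2m)$. Training starts from the prior $p=\mathcal N(0,I)$, and $q$ is the law of the last iterate. If the schedule is random, $q$ is conditional on the schedule. Logarithms are natural, and $c,C$ are positive absolute constants unless stated otherwise.

**Bayesian Learning** The posterior is $p_\lambda=e^{-\lambda\mathcal L}p/Z_\lambda$. It corresponds to Gaussian label noise of variance $m/\lambda$, and it minimizes the free energy

$$\mathcal F_\lambda(q)=\lambda\,\mathbb E_q\mathcal L+D_{\rm KL}(q\|p)=-\log Z_\lambda+D_{\rm KL}(q\|p_\lambda).$$

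**PAC-Bayesian Bounds** Let $R$ be the population risk of a $[0,1]$-valued loss that is at most $(y-z)^2/2$. For an i.i.d. sample and fixed $\lambda$, Catoni's bound [2, Theorem 1.2.6] implies that with probability at least $1-\epsilon$, simultaneously for all $q$,

$$\mathbb E_qR\le\frac{\mathcal F_\lambda(q)+\log(1/\epsilon)}{m(1-e^{-\lambda/m})}.\tag{1}$$

We therefore compare algorithms through $\mathcal F_\lambda$.

## 3 Training by First-Order Methods

Until Section 7, the model is $Y(\theta)=X\theta$ for a fixed feature map. This covers random features, last-layer training and linearized networks. No bound will depend on the number of parameters.

Let $H=X^TX/m$ have positive eigenvalues $h_1,\dots,h_d$. We call the rank $d\le m$ the *number of fitted parameters*. Let $\hat\theta$ be the minimum-norm minimizer of $\mathcal L$, with coordinates $b_i$ in the eigenbasis. The normalization $\|H\|\le1$ holds whenever the features have norm at most one.

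A $k$-step first-order method with coefficients independent of $\theta_0$ satisfies

$$\theta_k-\hat\theta=P(H)(\theta_0-\hat\theta),$$

where the *residual polynomial* $P$ has degree at most $k$ and $P(0)=1$. Gradient descent has $P(h)=\prod_j(1-\eta_jh)$. For gradient flow, $P$ is replaced by $e^{-th}$. The entropy term of [1] is $\sum_i\log|P(h_i)|$.

Write

$$\tau(h)=\frac1{1+\lambda h},\qquad u(h)=\frac{P(h)}{\sqrt{\tau(h)}},\qquad\psi(u)=u^2-1-\log u^2\ge0,$$

and use the subscript $i$ for evaluation at $h_i$. Coordinate $i$ has law $\mathcal N((1-P_i)b_i,P_i^2)$ under $q$ and law $\mathcal N((1-\tau_i)b_i,\tau_i)$ under $p_\lambda$. Both measures agree with the prior on $\ker H$. Gaussian integration gives

$$\mathcal F_\lambda(q)=\lambda\mathcal L(\hat\theta)+\frac12\sum_i\Big[\lambda h_iP_i^2(1+b_i^2)+\psi(P_i)+(1-P_i)^2b_i^2\Big],\tag{2}$$

$$\mathcal F_\lambda(p_\lambda)=\lambda\mathcal L(\hat\theta)+\frac12\sum_i\Big[\log(1+\lambda h_i)+(1-\tau_i)b_i^2\Big],\tag{3}$$

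$$D_{\rm KL}(q\|p_\lambda)=\frac12\sum_i\Big[\psi(u_i)+(u_i-\sqrt{\tau_i})^2b_i^2\Big].\tag{4}$$

Call a method *real-rooted* if all roots of $P$ are real. The standard optimizers have this property, by a classical fact about three-term recurrences.

**Lemma 1.** *The following methods, started with zero velocity, are real-rooted:*

- *gradient descent with arbitrary real step sizes;*
- *the heavy-ball method with arbitrary step sizes $\eta_j>0$ and momenta $\gamma_j\ge0$;*
- *Nesterov's method with a constant step size $\eta>0$ and arbitrary momenta $\gamma_j\ge0$.*

Proofs are in Appendices C and D.

## 4 Chebyshev Steps as Approximate Bayesian Learning

Let $N$ be the smallest odd integer with $N\ge\max(3,\sqrt\lambda)$. Fix $\delta\in(0,1/2]$ and draw a single number $v$ uniformly from $[1-\delta,1]$. The *rescaled Chebyshev schedule* is

$$\eta_j=\frac{v^2\lambda}{N^2\sin^2(j\pi/N)},\qquad j=1,\dots,k=\frac{N-1}2.\tag{5}$$

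The product formula for $\sin N\varphi/(N\sin\varphi)$ gives, for $h\in(0,1]$,

$$P(h)=\frac{\sin y}{vx},\qquad x=\sqrt{\lambda h},\qquad y=N\arcsin\frac{vx}N.\tag{6}$$

For $v=1$ and $\lambda=(2k+1)^2$, this is the polynomial of Nemirovski and Polyak [6], which minimizes $\max_{[0,1]}hP(h)^2$. The random factor $v$ only serves to keep the roots from falling on eigenvalues.

**Theorem 2.** *Let $\lambda\ge1$ and $\delta=1/2$. On every training set with $\|H\|\le1$, schedule (5) satisfies*

$$\mathbb E_vD_{\rm KL}(q\|p_\lambda)\le\frac12\sum_i(1-\tau_i)(13+9b_i^2),\qquad\mathbb E_v\mathcal F_\lambda(q)\le14\,\mathcal F_\lambda(p_\lambda).$$

*Conversely, suppose a data-independent, possibly random, $k$-step method satisfies the second inequality on all such training sets with $\rho$ in place of $14$. Then $(2k+1)^2\ge\lambda/(2\rho)$.*

### 4.1 An Illustrative Example

Set $v=1$ and let $N\to\infty$ in (5) with $\lambda$ fixed. The schedule becomes $\eta_j=\lambda/(\pi j)^2$, and Euler's product gives $P=\sin x/x$. The standard deviations in a direction of curvature $h$ are then

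$$\underbrace{\frac1{\sqrt{1+\lambda h}}}_{\text{posterior}},\qquad\underbrace{\frac{|\sin\sqrt{\lambda h}|}{\sqrt{\lambda h}}}_{\text{long steps}},\qquad\underbrace{e^{-th}}_{\text{gradient flow}}.$$

Gradient flow collapses the sharp directions long before it fits the flat ones. Long steps reproduce the posterior scale in all directions at once, apart from an oscillating factor. Section 6 shows that this oscillation cannot be removed.

## 5 Trade-off between Step Size and Generalization Bound

The largest step in (5) is of order $\lambda$. The next theorem gives the cost of any smaller cap.

**Theorem 3.** *Let $1\le\bar\eta\le\lambda/2$ and $B=\lambda/\bar\eta$.*

*(a) There is a training set of rank two with $\|H\|\le1$ on which gradient descent with any steps in $(0,\bar\eta]$ has*

$$\mathcal F_\lambda(q)\ge c\sqrt{B/\log B}\;\mathcal F_\lambda(p_\lambda).$$

*This holds for schedules of any length, including those tuned to the data, and for gradient flow stopped at any time.*

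*(b) There is a data-independent random schedule with steps in $(0,\bar\eta]$ such that, on every training set with $\|H\|\le1$,*

$$\mathbb E\,\mathcal F_\lambda(q)\le C\sqrt{B/\log B}\;\mathcal F_\lambda(p_\lambda).$$

This difference changes the rate that (1) certifies. Suppose that $h_i=i^{-\alpha}$ with $\alpha>2$, and that a vector of norm at most one fits the labels. Equation (3) gives $\mathcal F_m(p_m)=O(m^{1/\alpha})$. Theorem 2 then certifies risk $O(m^{1/\alpha-1})$ after about $\sqrt m/2$ steps.

Now take the fitting vector to be a unit eigenvector with eigenvalue of order $m^{-1/2}$. With steps at most one, inequality (9) in Appendix C gives $\mathcal F_m(q)=\Omega(\sqrt m)$. The right side of (1) is at least $\mathcal F_m(q)/m$ for every $\lambda$, so short steps certify no rate better than $m^{-1/2}$.

## 6 The Exact Gap between Optimization and Bayesian Learning

To obtain a sharp constant, we take the model to be well specified. The labels are $z=X\theta^*+\xi$, with independent $\theta^*\sim p$ and $\xi\sim\mathcal N(0,(m/\lambda)I)$. The method may depend on $X$ and $\lambda$, but not on $z$. Since $\mathbb Eb_i^2=1/(1-\tau_i)$, the gap per fitted parameter is

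$$G:=\frac1d\,\mathbb E_zD_{\rm KL}(q\|p_\lambda)=\int e\,d\mu_H,\qquad e=\frac12\Big[\psi(u)+\frac{(u-\sqrt\tau)^2}{1-\tau}\Big],\tag{7}$$

where $\mu_H=d^{-1}\sum_i\delta_{h_i}$.

For gradient flow, a bounded gap as $\lambda\to\infty$ requires $2th_i=\log\lambda+O(1)$ for every $i$. Its gap therefore diverges as soon as two positive eigenvalues differ.

### 6.1 One Bit Suffices

**Theorem 4.** *Suppose all $h_i\in[h_{\min},1]$ and $\lambda h_{\min}\ge16$. With $\delta=(\lambda h_{\min})^{-1/4}$, schedule (5) satisfies*

$$\mathbb E_vG\le\log2+C(\lambda h_{\min})^{-1/4}.$$

### 6.2 One Bit Is Necessary

Let $\Delta(\mu,\nu)$ be the largest difference between the distribution functions of $\mu$ and $\nu$.

**Theorem 5.** *Let $\mu$ be an absolutely continuous probability measure on $(0,\infty)$, and let $\varepsilon>0$. There is $\lambda_0=\lambda_0(\mu,\varepsilon)$ such that, for all $\lambda\ge\lambda_0$, every real-rooted method with any number $k$ of steps satisfies:*

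*(a) $\int e\,d\mu\ge\log2-\varepsilon$;*

*(b) $G\ge\log2-\varepsilon-C_\varepsilon(k+1)\,\Delta(\mu_H,\mu)$ for every $X$.*

Suppose that $X$ is random and that $\mathbb E\mu_H$ has a density supported in $[h_{\min},1]$, with $h_{\min}>0$. Theorems 4 and 5(a) then give

$$\lim_{\lambda\to\infty}\ \inf\ \mathbb E\,G=\log2.$$

The infimum is over all real-rooted methods chosen independently of the data. They may use the data distribution and any number of steps.

Part (b) also covers methods that know the eigenvalues. If these lie at the quantiles of $\mu$, then $\Delta\le1/d$, so improving on one bit by a fixed amount takes $\Omega(d)$ steps.

The main ingredient is the following inequality, in which $\psi_M=\min(\psi,M)$. It says that a real-rooted polynomial which is very large at one point cannot stay near modulus one elsewhere more closely than a cosine does.

**Theorem 6.** *For every $\varepsilon>0$ there is $M$ with the following property. Let $(h,\kappa)$ be a random pair in $\mathbb R\times(0,\infty)$ such that $h$ has a density. Then there is $A$ such that every real polynomial $Q$ with only real roots and $|Q(0)|\ge A$ satisfies*

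$$\mathbb E\,\psi_M(\kappa\,Q(h))\ge\log2-\varepsilon.$$

The constant $\log 2$ is the mean of $\psi(\sqrt2\cos\varphi)$. There is no restriction on the degree of $Q$ or on where its real roots lie.

### 6.3 The Two Halves of the Bit

As $\tau\to0$, the function $e$ tends to $\frac12\log2+\frac12\psi(\sqrt2u)$. The first half bit arises because one polynomial determines both the mean and the variance. The second is the cost of oscillation. It can be saved by using $d$ steps tuned to the eigenvalues, or by leaving the real-rooted class.

**Proposition 7.** *Suppose all $h_i\in[h_{\min},1]$ and $\lambda h_{\min}\to\infty$. Every first-order method has $G\ge\frac12\log2-o(1)$. Each of the following attains this value:*

- *gradient descent with at most $d$ positive steps tuned to the eigenvalues;*
- *a data-independent weighted average of the iterates of unit-step gradient descent.*

## 7 Overparameterized Neural Network

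Now let $Y(\theta)$ be a network of width $n$ with all layers trained. We use three properties, for fixed inputs and $n\to\infty$.

1. $Y(\theta_0)$ converges in law to $\mathcal N(0,K)$.
2. $\nabla Y(\theta_0)\nabla Y(\theta_0)^T$ converges in probability to a deterministic matrix $\Theta$.
3. On each ball of fixed radius around $\theta_0$, the supremum of the spectral norms $\|\nabla^2Y_a\|$ tends to zero in probability.

These are known for the smooth fully connected networks studied in [1]. See [10, 11] for the first two and [12] for the third.

**Theorem 8.** *Let the $m$ inputs be random. Suppose that almost surely properties 1–3 hold with $K$ and $\Theta$ positive definite, and that each eigenvalue of $\Theta$ has a density. Given the inputs, let $z\sim\mathcal N(0,K+(m/\lambda)I)$. Then*

$$\liminf_{\lambda\to\infty}\ \inf\ \liminf_{n\to\infty}\ \mathbb E\,D_{\rm KL}(q\|p_\lambda)\ge m\log2,$$

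*where the infimum is over the methods of Lemma 1 with coefficients independent of the data and the width.*

Here $q$ and $p_\lambda$ are distributions over all weights of the nonlinear network. The kernels $K$ and $\Theta$ need not commute.

## 8 Conclusion

For least squares, the unbounded part of the gap between optimization and Bayesian learning is caused by short steps. Chebyshev steps bring the PAC-Bayesian bound within a constant factor of the Bayesian one. For a well-specified model at low noise, they leave one bit per fitted parameter, and no predetermined real-rooted method leaves less. For fully trained nonlinear networks we have proved only the lower bound. Their exact gap remains open, as does the case of other losses.

## A Related Works

**Entropy of Gradient Descent** Duvenaud et al. [4] viewed the law of an iterate as a variational posterior and tracked its entropy. Hu and Huang [1] and Clerico et al. [3] turned this change of variables into generalization bounds. For random-feature least squares, [3] bounds the log-density ratio linearly in training time. To our knowledge, earlier work does not determine the best value of this criterion over schedules.

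**Early Stopping** The risk of gradient flow is within a constant factor of that of ridge regression [8], and accelerated methods regularize in fewer steps [7, 9]. Those results concern point estimates. Theorem 3 shows that the analogous comparison of free energies fails for gradient flow, and Theorem 2 recovers it through acceleration.

**Sampling by Optimization** Posteriors can be sampled or approximated using gradient noise [14], Chebyshev iterations with injected noise [15], or perturbed objectives [16]. Training a linear model to convergence samples the posterior when the label noise is exactly zero [17]. Kong and Tao [18] obtain approximate Gibbs behavior from large steps on multiscale objectives. We study positive label noise and an unperturbed objective.

**Long Steps** Chebyshev schedules go back to Young [5]. See [19, 20] for recent developments and [22] for an information identity along such cycles. The polynomial in (6) is classical [6, 7]. Our contribution is its optimality as an approximation to the posterior.

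**Real-Rooted Polynomials** If all roots of a nonconstant polynomial lie on the unit circle, Parseval's identity shows that its mean square there is at least twice its squared geometric mean. This classical fact is the model for Lemma 10, whose factorization follows Szegő's method [23]. Theorem 6 must also handle roots outside the interval, arbitrary densities and a truncated cost.

## B Discussion of the Assumptions

1. The upper bounds use the quadratic structure. For general smooth convex losses, predetermined step sizes cannot attain the Chebyshev optimization rate [21].

2. Large intermediate iterates can be avoided. Set $\theta_{-1}=\theta_0$ and
$$\theta_{j+1}=\theta_j-\frac{4v^2\lambda}{N^2}\frac{2j+1}{2j+3}\nabla\mathcal L(\theta_j)+\frac{2j-1}{2j+3}(\theta_j-\theta_{j-1}).$$
By the recurrence for $\sin(2j+1)\varphi$, step $k$ has the residual polynomial (6). Every earlier residual polynomial is bounded by one on $[0,1]$.

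3. Our results concern $D_{\rm KL}(q\|p_\lambda)$, which governs the generalization bound. They do not give efficient importance sampling. Indeed, $D_{\chi^2}(p_\lambda\|q)$ is infinite whenever some $u_i^2\le1/2$.

4. The spectral hypotheses of Theorem 8 hold for bias-free erf networks whose inputs have dimension at least two and a joint density. Both kernels are analytic in the inputs. They are positive definite at pairwise nonparallel unit inputs, and hence almost everywhere. Off a null set, each eigenvalue of $\Theta$ is locally analytic. If one were locally a constant $c>0$, then $\det(\Theta-cI)$ would vanish identically, which fails at zero input. Each eigenvalue therefore has nonzero gradient almost everywhere, and so has a density.

## C Proofs for Sections 3–7

*Proof of Lemma 1.* The claim for gradient descent is immediate. For the other methods, fix $h$ with $\operatorname{Im}h>0$, and let $\rho_j$ be the ratio of the residual polynomials after $j$ and $j-1$ steps. For the heavy-ball method, $\rho_0=1$ and

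$$\rho_{j+1}=1+\gamma_j-\eta_jh-\gamma_j/\rho_j.$$

By induction $\operatorname{Im}\rho_j<0$ for $j\ge1$, so $P(h)\ne0$.

For Nesterov's method, choose $w$ with $w^2=1-\eta h$ and $\operatorname{Im}w<0$. Then $\tilde\rho_j=\rho_j/w$ satisfies $\tilde\rho_1=w$ and $\tilde\rho_{j+1}=(1+\gamma_j)w-\gamma_j/\tilde\rho_j$. The same induction applies. Since $P$ has real coefficients, it has no roots in the lower half-plane either. ∎

**Lemma 9.** *In (6), $|P|\le\min(1,2/x)$, and $P\ge1-x^2/6\ge1/(1+x^2)$ when $x\le2$. For every nonnegative $\pi$-periodic function $g$,*

$$\mathbb E_vg(y)\le\Big(1+\frac\pi{\delta x}\Big)\frac1\pi\int_0^\pi g.\tag{8}$$

*Proof.* The first bound follows from $|\sin N\varphi|\le N|\sin\varphi|$ and $v\ge1/2$. The identity $\sum_{j\le k}\sin^{-2}(j\pi/N)=(N^2-1)/6$ gives $\sum_j\eta_jh\le x^2/6$. For $x\le2$, it follows that $P\ge1-\sum_j\eta_jh\ge1-x^2/6\ge 1/(1+x^2)$.

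The map $v\mapsto y$ is convex with derivative at least $x$. So the density $f$ of $y$ decreases on its support and is at most $1/(\delta x)$. Hence $\sum_{j\in\mathbb Z}f(t+j\pi)\le1/(\delta x)+1/\pi$, which gives (8). ∎

*Proof of Theorem 2.* Consider one eigenvalue, so that $\tau=1/(1+x^2)$.

If $x\le2$, Lemma 9 gives $\tau\le P\le1$, and so $\tau\le u^2\le1/\tau$. Therefore

$$\psi(u)\le2x^2\le10(1-\tau),\qquad(u-\sqrt\tau)^2\le(1-\tau)^2/\tau\le4(1-\tau).$$

If $x>2$, then $1-\tau\ge4/5$ and $u=a\sin y$, where $a^2=(1+x^2)/(vx)^2\in[1,5]$. The mean of $-\log\sin^2$ is $\log4$, so (8) gives

$$\mathbb E\psi(u)\le4+(1+\pi)\log4\le13(1-\tau),\qquad(u-\sqrt\tau)^2\le36/5\le9(1-\tau).$$

Substitution in (4) proves the first inequality. The second follows from (3) and $1-\tau\le\log(1/\tau)$.

For the converse, take a single eigenvalue $h\in(0,1]$ and let $b\to\infty$ in (2) and (3). This gives $\Pi(h):=h\,\mathbb EP(h)^2\le\rho/\lambda$. By interpolation, the coefficients of $P$ are square integrable. Thus $\Pi$ is a polynomial of degree at most $2k+1$ with $\Pi'(0)=1$. Markov's inequality on $[0,1]$, namely $|\Pi'|\le2(\deg\Pi)^2\max|\Pi|$, completes the proof. ∎

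*Proof of Theorem 3.* (a) Consider eigenvalues $h_1=1/\bar\eta$ and $h_2=\omega/\bar\eta$ with $\omega\le1/2$. Put $T=\sum_j\eta_j/\bar\eta$, or $T=t/\bar\eta$ for gradient flow. Then $0\le P_1\le e^{-T}$ and $P_2\ge e^{-2\omega T}$. All terms in (2) are nonnegative, so

$$\mathcal F_\lambda(q)\ge\max\Big(T-\tfrac12,\ \tfrac12B\omega b_2^2e^{-4\omega T}\Big)\ge c\min\big(1/\omega,\ B\omega b_2^2\big).\tag{9}$$

The last step separates the cases $T\ge1/\omega$ and $T<1/\omega$.

Take $\mathcal L(\hat\theta)=0$, $b_1=0$, $b_2^2=\log B$ and $\omega=1/(2\sqrt{B\log B})$. Then (9) gives $\mathcal F_\lambda(q)\ge c\sqrt{B\log B}$, while (3) gives $\mathcal F_\lambda(p_\lambda)\le3\log B$.

(b) Use (6) with $\bar\eta/4$ in place of $\lambda$ and with $\delta=1/2$. Now $x^2=\bar\eta h/4$, so $\lambda h=4Bx^2$. Draw independent $v_0,\dots,v_\ell$, where $\ell=\lceil\sqrt{B\log B}\rceil$, and set

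$$P(h)=\frac{\sin y_0}{v_0x}\prod_{j=1}^\ell\cos2y_j.$$

The first factor uses steps at most $\bar\eta/24$. Each factor $\cos2y=1-2\sin^2y$ is a polynomial of degree $N$ in $h$, equal to one at $h=0$. Its $N$ roots correspond to $y=\pi/4+i\pi/2$ for $0\le i<N$. At each root, $vx\ge N\sin(\pi/4N)\ge1/2$, so $h\ge1/\bar\eta$. Thus $P$ comes from steps in $(0,\bar\eta]$.

Put $g=\min(1,x^2)$. We have

$$\mathbb E\cos^22y\le1-cg,\qquad-\mathbb E\log\cos^22y\le Cg.$$

For $x\le1/4$, these follow from $x\le2y\le\pi x$. For $x>1/4$, they hold because (8) bounds the density of $y$ modulo $\pi$ by a constant.

We now bound the terms of (2). First, $\lambda h\,\mathbb EP^2\le16Bge^{-c\ell g}\le CB/\ell$, and also $\lambda h\,\mathbb EP^2\le\lambda h$. Hence

$$\lambda h\,\mathbb EP^2\le C(1+B/\ell)(1-\tau).$$

Second, every factor of $P$ lies in $[-1,1]$ and is within $Cx^2$ of one. Since $\ell\le CB$,

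$$(1-P)^2\le C\min(1,\ell x^2)\le C(1-\tau).$$

Third, concavity gives $g\le\log(1+Bx^2)/\log(1+B)$. Together with Lemma 9, this yields

$$\mathbb E\psi(P)\le-\mathbb E\log P^2\le C\log(1+x^2)+C\ell g\le C(1+\ell/\log B)\log(1+\lambda h).$$

Comparing (2) with (3) gives the factor $C(1+B/\ell+\ell/\log B)\le C\sqrt{B/\log B}$. ∎

*Proof of Theorem 4.* At every eigenvalue, $x\ge\delta^{-2}$. Thus $\sqrt\tau\le\delta^2$ and $u=(1+O(\delta))\sin y$. Equation (7) becomes

$$e=\tfrac12\big(2\sin^2y-1-\log\sin^2y\big)+O(\delta).$$

The main term is nonnegative and has mean $\log2$ over a period. By (8), its expectation is at most $(1+\pi\delta)\log2$. ∎

*Proof of Theorem 5.* Since $(u-\sqrt\tau)^2\ge(1-\sqrt\tau)u^2-\sqrt\tau$,

$$2e\ge\psi\Big(\sqrt{2-\sqrt\tau}\;u\Big)+\log(2-\sqrt\tau)-\sqrt\tau.\tag{10}$$

Take $M$ from Theorem 6 and put $Q=\sqrt{2\lambda}\,P$. For $\tau\le1/2$, the argument of $\psi$ in (10) equals $\sqrt h\,Q(h)\exp(O(\sqrt\tau))$. The function $\psi_M$ is Lipschitz in the logarithm of the modulus of its argument. Therefore

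$$2e(h)\ge\psi_M(\sqrt h\,Q(h))+\log2-C_M\sqrt{\tau(h)}.\tag{11}$$

After enlarging $C_M$, this also holds for $\tau>1/2$, because $e\ge0$.

Apply Theorem 6 with $h\sim\mu$ and $\kappa=\sqrt h$. As $\lambda\to\infty$, we have $Q(0)=\sqrt{2\lambda}\to\infty$ and $\int\sqrt\tau\,d\mu\to0$. So for large $\lambda$, the $\mu$-integral of the right side of (11) is at least $2\log2-2\varepsilon$, uniformly in $P$. This proves (a).

The polynomial $hQ(h)^2$ has at most $2k+1$ intervals of monotonicity. On each, $\psi_M(\sqrt h\,Q)$ has variation at most $2M$. The right side of (11) therefore has total variation at most $2M(2k+1)+C_M$. By integration by parts, its integrals against $\mu$ and $\mu_H$ differ by at most this variation times $\Delta(\mu_H,\mu)$. This proves (b). ∎

*Proof of Proposition 7.* The lower bound follows from (10) and $\psi\ge0$. If $P_i^2=1/(1+2\lambda h_i)$, then $u_i^2\to1/2$ and $e(h_i)\to\frac12\log2$ uniformly. It remains to realize these values.

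List the distinct eigenvalues in increasing order. Interpolate $P(0)=1$ and the values $(-1)^i(1+2\lambda h_i)^{-1/2}$. The sign changes force all roots of the interpolant to be positive, and their reciprocals are the required steps.

For averaging, put $r=2\lambda/(1+2\lambda)$ and give iterate $j\ge0$ the weight $w_j=\sqrt{1-r}\binom{2j}j(r/4)^j$. The binomial series gives $\sum_jw_j=1$ and $\sum_jw_j(1-h)^j=(1+2\lambda h)^{-1/2}$. ∎

*Proof of Theorem 8.* Put $\sigma^2=m/\lambda$ and assume $\sigma<1/2$. Fix a method and the data, and write $\mathbf P=P(\Theta/m)$.

By properties 1–3 and induction over the finitely many steps, all iterates stay within $O_p(1)$ of $\theta_0$. Taylor expansion then gives

$$Y(\theta_k)-z=\mathbf P\,(Y(\theta_0)-z)+o_p(1).$$

So the outputs under $q$ converge in law to $q_\infty=\mathcal N(z-\mathbf Pz,\mathbf PK\mathbf P)$.

The likelihood is bounded and continuous. As in [13], the outputs under $p_\lambda$ therefore converge in law to $\pi_\infty=\mathcal N(z-\zeta,S)$, where

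$$\zeta=\sigma^2(K+\sigma^2I)^{-1}z,\qquad S=(K^{-1}+\sigma^{-2}I)^{-1}.$$

By data processing, weak lower semicontinuity of the KL divergence and Fatou's lemma, it suffices to bound $\mathbb ED_{\rm KL}(q_\infty\|\pi_\infty)$ from below.

Let $(h_i,\phi_i)$ be orthonormal eigenpairs of $\Theta/m$, and put $\kappa_i=(\phi_i^TK\phi_i)^{1/2}$. Let $Y_0\sim\mathcal N(0,K)$ be independent of $z$. We use

$$S^{-1}\succeq\sigma^{-2}I,\qquad\mathbb E\|\zeta\|^2\le\sigma^4\operatorname{Tr}K^{-1},\qquad\|a+\zeta\|^2\ge(1-\sigma)\|a\|^2-\|\zeta\|^2/\sigma.$$

These bound the quadratic term in the Gaussian KL divergence:

$$\mathbb E\big\|S^{-1/2}(\mathbf P(Y_0-z)+\zeta)\big\|^2\ge\frac{2(1-\sigma)}{\sigma^2}\sum_i\kappa_i^2P(h_i)^2-\sigma\operatorname{Tr}K^{-1}.$$

For the determinants, $\log\det S\ge m\log\sigma^2-\sigma^2\operatorname{Tr}K^{-1}$, and Hadamard's inequality gives $\det K\le\prod_i\kappa_i^2$. With $Q=\sqrt{2(1-\sigma)}\,P/\sigma$, we obtain

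$$\mathbb E_zD_{\rm KL}(q_\infty\|\pi_\infty)\ge\frac12\sum_i\Big[\psi_M(\kappa_iQ(h_i))+\log(2-2\sigma)\Big]-\sigma\operatorname{Tr}K^{-1}.$$

The left side is nonnegative, so the subtracted term may be replaced by its minimum with $m(M+1)$. Its expectation then tends to zero as $\sigma\to0$. Since $Q(0)\to\infty$, applying Theorem 6 to each pair $(h_i,\kappa_i)$ and letting $\varepsilon\to0$ finishes the proof. ∎

## D Analysis of Real-Rooted Polynomials

Throughout, $Q$ is a nonzero real polynomial whose roots $r_j$, listed with multiplicity, are all real. For an interval $J$ with center $x_J$ and half-length $\ell_J$, define the weighted root count

$$W(Q,J)=\sum_j\min\Big(1,\frac{\ell_J^2}{(r_j-x_J)^2}\Big).$$

Write $\operatorname{avg}_J$ for the Lebesgue average, and let $J_0=[-1,1]$. A large count forces oscillation, and a bounded count limits growth. We prove these two facts and then combine them by a Calderón–Zygmund stopping argument.

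**Lemma 10** (Many roots)**.** *If $W(Q_n,J_0)\to\infty$, then $\liminf_n\operatorname{avg}_{J_0}\psi(Q_n)\ge\log2$.*

*Proof.* Pass to a subsequence along which the averages converge to their lower limit, which we may assume is finite. In Steps 1–3 we also assume that $\int_0^{2\pi}\psi(Q_n(\cos\varphi))\,d\varphi$ is bounded. Step 4 removes this assumption. We suppress $n$ where possible.

*Step 1: factorization.* Put $w=e^{i\varphi}$. For a root with $|r|\le1$,

$$(\cos\varphi-r)\,w=\tfrac12(w^2-2rw+1).$$

For a root with $|r|>1$, write $2r=a+1/a$ with $a$ real and $|a|<1$. Then

$$(\cos\varphi-r)\,\frac{1-aw}{1-a\bar w}=-\frac{(1-aw)^2}{2a}.$$

Both right sides are polynomials in $w$ with no zeros in the open unit disc. Both multipliers on the left have modulus one. Their arguments have derivatives $1$ and $1-\sqrt{r^2-1}/|r-\cos\varphi|$, respectively.

Multiplying over all roots gives a polynomial $U$ with no zeros in the open disc such that

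$$U(e^{i\varphi})=Q(\cos\varphi)e^{i\alpha(\varphi)},\qquad\alpha'(\varphi)=\Omega(\cos\varphi),$$

$$\Omega(x)=\deg Q-\sum_{|r_j|>1}\frac{\sqrt{r_j^2-1}}{|r_j-x|}.$$

The function $\Omega$ is concave on $J_0$. Since $1-\sqrt{1-r^{-2}}\ge r^{-2}/2$, we have $\Omega(0)\ge W(Q,J_0)/2\to\infty$.

*Step 2: the phase equidistributes.* Put $A=\sqrt{\Omega(0)}$. Moving away from zero in either direction, once $\Omega$ has fallen to $A$, concavity forces it to keep falling at rate at least $A^2-A$. Hence $\{x\in J_0:|\Omega(x)|\le A\}$ has length at most $4/(A-1)$. The corresponding set of angles has measure $o(1)$.

The remaining angles form a bounded number of intervals on which $\alpha'$ is monotone and $|\alpha'|\ge A$. On any subinterval of these, integration by parts (van der Corput's first-derivative test) gives $|\int e^{2i\alpha}|\le C/A$. Thus $\int_Ie^{2i\alpha}\to0$ for every fixed interval $I$. By approximation, $\int ge^{2i\alpha}\to0$ for every fixed integrable $g$.

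*Step 3: the factor two.* Fix a point $\zeta$ in the open disc, and let $\langle\cdot\rangle$ be the average against its Poisson kernel. Because $U$ is a polynomial with no zeros in the open disc,

$$U(\zeta)=\langle U\rangle,\qquad\log|U(\zeta)|=\langle\log|Q|\rangle.$$

Let $\vartheta=\arg U(\zeta)$. Since $Q$ is real, the Cauchy–Schwarz inequality gives

$$\exp\langle\log Q^2\rangle=\langle Q\cos(\alpha-\vartheta)\rangle^2\le\langle Q^2\rangle\,\frac{1+|\langle e^{2i\alpha}\rangle|}2.$$

By Step 2 and the inequality $t-1-\log t\ge0$, we obtain $\langle\psi(Q)\rangle\ge\log2-o(1)$.

The measures $\psi(Q_n(\cos\varphi))\,d\varphi/2\pi$ have bounded mass. Any weak limit $\nu$ has Poisson integral at least $\log2$ throughout the disc. A measure is the weak limit of its Poisson integrals on circles approaching the boundary, so $\nu\ge(\log2)\,d\varphi/2\pi$. Integrating the continuous function $\frac\pi2|\sin\varphi|$ gives the claimed bound on $\operatorname{avg}_{J_0}\psi(Q_n)$.

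*Step 4: the endpoints.* Fix $t_0\in(1/2,1)$. By Fubini's theorem,

$$\int_{t_0}^1\int_{-t}^t\frac{\psi(Q_n(x))}{\sqrt{t^2-x^2}}\,dx\,dt\le C\int_{-1}^1\psi(Q_n).$$

So there are $t_n\in[t_0,1]$ for which the polynomials $Q_n(t_nx)$ satisfy the extra assumption. Their root counts are at least $t_0^2W(Q_n,J_0)$. Steps 1–3 give $\liminf\operatorname{avg}_{J_0}\psi(Q_n)\ge t_0\log2$. Let $t_0\to1$. ∎

**Lemma 11** (Few roots)**.** *For $\Gamma,R\ge1$ there is $C_{\Gamma,R}$ such that, if $W(Q,J_0)\le\Gamma$ and $\operatorname{avg}_{J_0}\psi_2(Q)\le1$, then*

$$\max_{[-R,R]}|Q|\le C_{\Gamma,R},\qquad\operatorname{avg}_{J_0}\psi(Q)^2\le C_{\Gamma,R}.$$

*Proof.* All bounds in this proof depend only on $\Gamma$ and $R$. At most $4R^2\Gamma$ roots lie in $[-2R,2R]$. Let $Q_0$ be the monic polynomial with these roots.

The other roots satisfy $\sum r^{-2}\le\Gamma$. For each of them and $|x|\le R$, we have $|\log(1-x/r)+x/r|\le R^2/r^2$. Hence, for some real $a$ and $b$,

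$$\log|Q(x)|=\log|Q_0(x)|+a+bx+O(1),\qquad|x|\le R.$$

The function $\log|Q_0|$ is bounded above on $[-R,R]$ and bounded in $L^2(J_0)$.

By hypothesis, $\psi(Q)<2$ on a subset of $J_0$ of length at least one, and $\log|Q|$ is bounded there. Chebyshev's inequality bounds $\log|Q_0|$ outside a subset of $J_0$ of length $1/2$. So $a+bx$ is bounded on a set of length at least $1/2$, which bounds $a$ and $b$. Thus $Q$ is bounded on $[-R,R]$ and $\log|Q|$ is bounded in $L^2(J_0)$. Both claims follow. ∎

*Proof of Theorem 6.* By an affine change of variable, both lemmas apply to any interval.

*Step 1: choice of $\Gamma$ and $M$.* By Lemma 10, choose $\Gamma\ge1$ such that $W(Q,J)\ge\Gamma/9$ implies $\operatorname{avg}_J\psi(Q)\ge\log2-\varepsilon/4$. Put $M=\max(2,4C_{\Gamma,1}/\varepsilon)$. We claim that

$$\operatorname{avg}_J\psi_M(Q)\ge\log2-\varepsilon/2\tag{12}$$

whenever $\Gamma/9\le W(Q,J)\le\Gamma$. If $\operatorname{avg}_J\psi_2(Q)>1$, this is immediate. Otherwise it follows from Lemma 11 and $\psi-\psi_M\le\psi^2/M$.

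*Step 2: large counts.* Suppose $W(Q,J)>\Gamma$. Bisect $J$ repeatedly, stopping at an interval as soon as its count is at most $\Gamma$. The count tends to zero on intervals shrinking to any point that is not a root. So the stopped intervals partition $J$ up to a null set.

If a child has center $x$ and half-length $\ell$, and its parent has center $x'$, then

$$\max(\ell,|r-x|)\le\tfrac32\max(2\ell,|r-x'|).$$

A child's count is therefore at least one ninth of its parent's. Every stopped interval satisfies the condition of Step 1, and averaging over the partition proves (12) for $J$.

*Step 3: small counts.* Suppose $W(Q,J)\le\Gamma$. By Lemma 11, either $\operatorname{avg}_J\psi_2(Q)>1$, in which case (12) holds, or $|Q(0)|$ is bounded in terms of $J$ and $\Gamma$. Combining this with Step 2, for each interval $J$ there is $A_J$ such that $|Q(0)|\ge A_J$ implies (12). The level $M$ depends only on $\varepsilon$.

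*Step 4: general distributions.* The function $t\mapsto\psi_M(e^t)$ is Lipschitz. Rounding $\log\kappa$ to a fine enough grid therefore changes $\psi_M(\kappa Q(h))$ by at most $\varepsilon/4$, uniformly in $Q$.

Given any rounded value of positive probability, $h$ still has a density. Step functions are dense in $L^1$. So the rounded joint law is within total variation $\varepsilon/(4M)$ of a finite mixture of laws $\mathrm{Unif}(J_i)\otimes\delta_{\kappa_i}$.

Take $A=\max_iA_{J_i}/\kappa_i$ and apply (12) to $\kappa_iQ$ on each $J_i$. The three errors sum to at most $\varepsilon$. ∎
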